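\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\calP}{{\cal P}}
\newcommand{\Ps}{\bar P_{\rm e,s}}
\newcommand{\Pw}{\bar P_{\rm e,w}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}
\title{Simultaneous Decoding for the Classical--Quantum Asymmetric Broadcast Channel: Constant--Factor Bounds and the Exact Random Coding Exponent of the Strong User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study hierarchical random codes for the asymmetric broadcast channel with a finite input alphabet and finite--dimensional quantum outputs. Our first result determines the ensemble--average error probability of optimal decoding, for each user and at every block length, up to absolute constant factors. It is a quantum form of the random coding union bound, and it is attained by one explicit measurement. Our second result is a single--letter formula for the exact random coding exponent of the strong user, for every such channel and all positive rates. It is the classical formula, with the R\'enyi quantities replaced by those of Petz. Both results have counterparts for multiple access channels with any number of senders, with constants that depend on that number. For the weak user, we find the exact exponent of fixed composition codes when the states within each cloud commute, and for general states we find it in part of the plane of rates. A qubit example shows that the classical formula for the weak user does not extend to all channels: a second codeword in each cloud can lower the exponent by a positive amount.
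\end{abstract}

\section{Introduction}

In the asymmetric broadcast channel (ABC) of K\"orner and Marton \cite{KM77}, a transmitter sends a common message to two receivers, and a private message to one of them, the {\it strong user}. The other receiver, the {\it weak user}, needs the common message only. The standard code is hierarchical \cite{COVER72}. The common message selects a cloud center, and the private message selects a codeword in that cloud.

For classical channels, the performance of this ensemble is well understood. Lower bounds to the error exponents were given by Gallager \cite{GAL74}, K\"orner and Sgarro \cite{KS80}, and Kaspi and Merhav \cite{KM11}. Averbuch and Merhav \cite{AM} then found the exact random coding exponents of both users. Their analysis of the strong user splits the error event into two parts, according to whether the competing codeword lies inside or outside the correct cloud, and it uses the tightness of the truncated union bound.

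When the outputs are quantum states, achievable rates for hierarchical codes are known \cite{YHD,SW}, but error exponents have been much harder to obtain. Even for a single user, the exponent conjectured by Burnashev and Holevo \cite{BH} was established only recently, by Renes \cite{RENES} and by Li and Yang \cite{LY}, and in a one--shot form by Cheng and Liu \cite{CL}. It meets Dalai's sphere--packing bound \cite{DALAI} at high rates.

A receiver that faces several kinds of competitors has a further difficulty, known as the simultaneous decoding problem \cite{FHSSW}. The tests that reject the different kinds do not commute, so there is no union of events to bound. Sen \cite{SEN} solved this problem at the level of rates, but his bounds involve fractional powers of the individual error terms, which do not preserve exponents. Hayashi and Cai \cite{HC} obtained positive exponents for universal superposition codes, without showing them to be tight. A natural route to the classical exponents is to test the transmitted state against a sum of averaged competitors \cite{QWW}, and to argue that the worst summand sets the exponent. The general conjecture behind this argument \cite{AUMO} was disproved by Mosonyi, Szil\'agyi and Weiner \cite{MSW}.

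We show that the strong user nevertheless pays nothing for simultaneous decoding. Its average error probability lies between $1/20$ and $8$ times a sum of two terms, one for each kind of competitor. The constants do not depend on the channel, the dimension, the block length or the number of messages. We are not aware of an earlier two--sided bound of this type for mixed states, even for a single user. From it we derive the exact exponent of the strong user at all positive rates. The same proof gives a quantum version of Gallager's bound for the multiple access channel \cite{GAL85}, together with its ensemble tightness.

The weak user behaves differently. Its error probability is also determined up to constant factors, but the expression involves the spectral projectors of a whole cloud. We evaluate its exponent at all positive rates when the states within each cloud commute, which includes the classical result of \cite{AM}. For general states we evaluate it under conditions on the rates. We also show that the effect found in \cite{MSW} does occur for this user. A single--letter formula for the weak user, valid for all channels and rates, remains open.

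The main idea is to take the union bound in the Gram matrix of the code, where different kinds of competitors occupy disjoint sets of entries. We start from the bound of Holevo \cite{HOL78} and Tyson \cite{TYSON} for the quadratically weighted measurement. Using the operator that attains the fidelity \cite{FC}, we bound it by a weighted Hilbert--Schmidt norm of one part of the Gram matrix plus the trace norm of the rest. A resolvent then supplies the appropriate splitting. Ordering the eigenvectors of all codewords by their eigenvalues goes back to Li's proof of the multiple Chernoff bound \cite{LI16}, and our lower bound begins with a variant of an inequality of Nussbaum and Szko{\l}a \cite{NS}.

Section 2 sets up the notation and the problem, and Section 3 states the results. Section 4 proves the constant--factor bounds. Section 5 derives the Gallager--style bounds and the exponent of the strong user. Section 6 treats the weak user, and the Appendix treats the multiple access channel.

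\section{Notation Conventions and Problem Formulation}

\subsection{Notation Conventions}

All alphabets are finite, all Hilbert spaces are finite--dimensional, and logarithms are natural. Vectors of length $n$ are in bold face. We write $a_n\doteq b_n$ if $\frac1n\log(a_n/b_n)\to0$, and $[t]_+=\max\{t,0\}$.

A {\it state} is a positive semidefinite operator of unit trace. The identity operator is written as $1$, and $\|\cdot\|_p$ is the Schatten norm. Negative powers of a singular operator are taken on its support. We write $\{A\ge\gamma\}$ for the spectral projector of $A$ onto the eigenvalues that are at least $\gamma$. A {\it measurement} is a family $\Pi_m\ge0$ with $\sum_m\Pi_m\le1$, where the remaining outcome counts as an error. Throughout,
\begin{equation}
g(t)=\frac{t}{1+t},\qquad \alpha=\frac1{1+\rho},\qquad\theta=\frac{\rho}{1+\rho}.
\end{equation}

\subsection{Problem Formulation}

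A classical--quantum ABC assigns to each $x\in{\cal X}$ a state $W_1(x)$ at the strong user and a state $W_2(x)$ at the weak user. An input vector produces $W_k(\bx)=W_k(x_1)\otimes\cdots\otimes W_k(x_n)$, $k=1,2$.

A {\it hierarchical ensemble} is specified by the joint distribution of a pair $(\bU,\bX)$. We draw $M_z$ independent copies $\bU_i$ of $\bU$. For each $i$, we draw $M_y$ codewords $\bX_{ij}$, conditionally independently, from the distribution of $\bX$ given $\bU=\bU_i$. A distribution $P_{UX}$ gives rise to two such ensembles. In the {\it i.i.d.\ ensemble}, $(\bU,\bX)$ has the product distribution. In the {\it fixed composition ensemble}, it is uniform over a joint type class, where the types have the same support as $P_{UX}$ and converge to it.

The messages are equiprobable. The strong user has to discriminate among the states $W_1(\bX_{ij})$, and the weak user among the {\it cloud states}
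\begin{equation}
\bar W_i=\frac1{M_y}\sum_{j=1}^{M_y}W_2(\bX_{ij}).
\end{equation}
The average error probabilities of optimal decoding are
\begin{align}
\Ps&=\E\min_{\{\Pi_{ij}\}}\frac1{M_yM_z}\sum_{i,j}\Tr\big[W_1(\bX_{ij})(1-\Pi_{ij})\big],\\
\Pw&=\E\min_{\{\Pi_i\}}\frac1{M_z}\sum_i\Tr\big[\bar W_i(1-\Pi_i)\big].
\end{align}
For $M_y=\lceil e^{nR_y}\rceil$ and $M_z=\lceil e^{nR_z}\rceil$, the random coding exponents $E_{\rm s}(R_y,R_z)$ and $E_{\rm w}(R_y,R_z)$ are the limits of $-\frac1n\log\Ps$ and $-\frac1n\log\Pw$. A formula for either one includes the assertion that the limit exists. For the weak user, $\underline E_{\rm w}$ and $\overline E_{\rm w}$ denote the lower and upper limits.

\section{Main Results}

\subsection{Exact Random Coding Error Exponents}

Let $W$ be a channel, $P$ an input distribution, and $\rho>0$. For the fixed composition ensemble, define
\begin{align}
\label{Fcc}
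F(\rho,P,W)&=-(1+\rho)\max_\tau\sum_xP(x)\log\Tr\big[W(x)^\alpha\tau^\theta\big],\\
F_{\rm in}(\rho,W)&=\sum_uP_U(u)F(\rho,P_{X|U=u},W),
\end{align}
where $\tau$ ranges over states. Thus $F/\rho$ is the Petz--Augustin information of order $\alpha$. For the i.i.d.\ ensemble, define instead
\begin{align}
F(\rho,P,W)&=-\log\Tr\Big(\sum_xP(x)W(x)^\alpha\Big)^{1+\rho},\\
F_{\rm in}(\rho,W)&=-\log\sum_uP_U(u)e^{-F(\rho,P_{X|U=u},W)}.
\end{align}
All these functions are set to zero at $\rho=0$. In both cases, let
\begin{align}
E_{\rm r}(R,P,W)&=\max_{0\le\rho\le1}\{F(\rho,P,W)-\rho R\},\\
E_{\rm in}(R,W)&=\max_{0\le\rho\le1}\{F_{\rm in}(\rho,W)-\rho R\}.
\end{align}

\head{Theorem 1.} For both ensembles, every channel $W_1$, and all $R_y,R_z>0$,
\begin{equation}
\label{strong}
E_{\rm s}(R_y,R_z)=\min\big\{E_{\rm in}(R_y,W_1),\ E_{\rm r}(R_y+R_z,P_X,W_1)\big\}.
\end{equation}

For the weak user we need two more definitions. We say that {\it the clouds commute} if, for each $u$, the states $\{W_2(x):P_{UX}(u,x)>0\}$ commute with one another. States that belong to different letters $u$ need not commute. In this case, let $\{e_{u,z}\}_z$ be a common eigenbasis for the letter $u$, and let $w(z|u,x)$ be the corresponding eigenvalues of $W_2(x)$. Put $F_{\rm w}(0)=0$ and
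\begin{align}
\label{Fw}
F_{\rm w}(\rho)=\min_{Q_{Z|UX},\,\tau}\Big\{&D(Q_{Z|UX}\|w|P_{UX})+\rho\big[I_Q(X;Z|U)-R_y\big]_+\nonumber\\
&-\rho H_Q(Z|U)-(1+\rho)\,\E_Q\log\langle e_{U,Z}|\tau^\theta|e_{U,Z}\rangle\Big\},
\end{align}
where $Q=P_{UX}\times Q_{Z|UX}$ is a classical distribution. For a general channel, let $\sigma(u)=\sum_xP_{X|U}(x|u)W_2(x)$ and
\begin{equation}
E_{\rm cov}(R_y)=\sup_{1<\beta<2}\frac1\beta\Big\{(\beta-1)R_y-\log\sum_{u,x}P_{UX}(u,x)\Tr\Big(\sigma(u)^{\frac{1-\beta}{2\beta}}W_2(x)\sigma(u)^{\frac{1-\beta}{2\beta}}\Big)^\beta\Big\}.
\end{equation}

\head{Theorem 2.} Let $R_y,R_z>0$, and write
\[
E_1=E_{\rm in}(R_y,W_2),\qquad E_2=E_{\rm r}(R_y+R_z,P_X,W_2),\qquad E_3=E_{\rm r}(R_z,P_U,\sigma).
\]
\begin{enumerate}
\item[(a)] For the fixed composition ensemble, if the clouds commute, then
\begin{equation}
\label{weak}
E_{\rm w}(R_y,R_z)=\max_{0\le\rho\le1}\{F_{\rm w}(\rho)-\rho R_z\}\ge E_2.
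\end{equation}
\item[(b)] For both ensembles and every channel, $\underline E_{\rm w}\ge\max\{\min\{E_1,E_2\},E_3\}$. If $E_2<E_1$, then $E_{\rm w}=E_2$.
\item[(c)] For the i.i.d.\ ensemble and every channel, if $E_3<E_{\rm cov}(R_y)$, then $E_{\rm w}=E_3$.
\end{enumerate}

Theorem 1 is proved in Section 5 and Theorem 2 in Section 6. We add three comments.

\smallskip\noindent$\bullet$ When all states are diagonal, $\tau$ may be taken diagonal. Then (\ref{Fcc}) becomes $\min_Q\{D(Q\|W|P)+\rho I_Q(X;Y)\}$, and the second line of (\ref{Fw}) becomes $\rho I_Q(U;Z)$. Hence (\ref{strong}) and (\ref{weak}) reduce to the two exponents of \cite[Theorem 1]{AM}.

\smallskip\noindent$\bullet$ For fixed composition codes, each term of (\ref{strong}) coincides, above its critical rate, with a sphere--packing bound of Dalai and Winter \cite{DW}. If the smaller term is in that range, no hierarchical code of the same composition gives the strong user a better exponent.

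\smallskip\noindent$\bullet$ Let $I(U;Z)$, $I(X;Z|U)$ and $I(X;Z)$ be the Holevo informations of $W_2$, and consider the i.i.d.\ ensemble. By differentiating at $\rho=0$ and $\beta=1$, one sees that $E_2<E_1$ near each point with $R_y+R_z=I(X;Z)$ and $R_y<I(X;Z|U)$. Likewise, $E_3<E_{\rm cov}$ near each point with $R_z=I(U;Z)$ and $R_y>I(X;Z|U)$. At positive rates, these points make up the boundary of the weak user's attainable region, apart from its corner.

\subsection{A Simultaneous Decoder}

Given states $\{W_m\}$, the quadratically weighted measurement \cite{HOL78,TYSON} is
\begin{equation}
\label{decoder}
\Pi_m=\Big(\sum_{m'}W_{m'}^2\Big)^{-1/2}W_m^2\Big(\sum_{m'}W_{m'}^2\Big)^{-1/2}.
\end{equation}
The {\it profile} of a random state $W$ is the non--increasing family of operators $\Omega_\gamma=\E\{W\ge\gamma\}$, $\gamma>0$. For $N\ge0$, define
\begin{equation}
\label{J}
J(N,\Omega)=\int_0^\infty\Tr\big[\Omega_\gamma\,g(N\Omega_\gamma)\big]\,{\rm d}\gamma.
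\end{equation}
Let $\Omega$ be the profile of $W_1(\bX)$, let $\Omega^{\bu}$ be its conditional profile given $\bU=\bu$, and let $\bar\Omega$ be the profile of the cloud state $\bar W_1$. Put
\begin{equation}
J_{\rm in}=\E\,J(M_y-1,\Omega^{\bU}),\qquad J_{\rm out}=J\big((M_z-1)M_y,\Omega\big),\qquad J_{\rm w}=J(M_z-1,\bar\Omega).
\end{equation}

\head{Theorem 3.} For every channel, every hierarchical ensemble, and all $n,M_y,M_z\ge1$,
\begin{align}
\label{oneshotS}
\tfrac1{20}(J_{\rm in}+J_{\rm out})\le\Ps&\le8(J_{\rm in}+J_{\rm out}),\\
\label{oneshotW}
\tfrac14J_{\rm w}\le\Pw&\le8J_{\rm w}.
\end{align}
The upper bounds are met by the decoder (\ref{decoder}), applied to $\{W_1(\bX_{ij})\}$ and to $\{\bar W_i\}$, respectively.

\medskip
The proof is in Section 4. For a classical channel, the diagonal entries of $\Omega_\gamma$ are the probabilities that a competitor has likelihood at least $\gamma$, and $g(t)$ is within a factor of two of $\min\{1,t\}$. So $J$ is a version of the random coding union bound \cite{PPV}, with a threshold that is uniform between zero and the likelihood of the transmitted codeword. Unlike the decoders of \cite{AM}, the decoder (\ref{decoder}) depends on the channel. For quantum outputs, universality costs reliability already with a single user \cite{WHMC}.

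The method is not confined to two kinds of competitors. Consider a multiple access channel $W(x_1,\dots,x_k)$ whose senders draw all their codewords independently, with sender $i$ drawing $M_i$ copies of $\bX_i$. For a non--empty $S\subseteq\{1,\dots,k\}$, let $\Omega^S$ be the conditional profile of the output state given $\bX_{S^c}$, and let $J_S=\E\,J\big(\prod_{i\in S}(M_i-1),\Omega^S\big)$. The next result is proved in the Appendix.

\head{Theorem 4.} The average error probability $\bar P_{\rm e}$ of optimal joint decoding satisfies
\begin{equation}
\label{mac}
\tfrac1{16}\max_SJ_S\le\bar P_{\rm e}\le\sum_S\big(4+2^{|S|+1}\big)J_S.
\end{equation}
For codewords with i.i.d.\ letters and positive rates $R_1,\dots,R_k$, its exact exponent is
\begin{equation}
\label{macexp}
\min_S\max_{0\le\rho\le1}\Big\{-\log\E\Tr\big(\E[W(X_1,\dots,X_k)^\alpha|X_{S^c}]\big)^{1+\rho}-\rho\sum_{i\in S}R_i\Big\}.
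\end{equation}

\subsection{Gallager--Style Bounds}

For the i.i.d.\ ensemble, the exponent (\ref{strong}) is attained with a constant prefactor.

\head{Theorem 5.} For the i.i.d.\ ensemble, all $n,M_y,M_z\ge1$, and all $\lambda,\mu\in[0,1]$,
\begin{equation}
\Ps\le8M_y^{\lambda}\,e^{-nF_{\rm in}(\lambda,W_1)}+8(M_yM_z)^{\mu}\,e^{-nF(\mu,P_X,W_1)}.
\end{equation}

The two parameters may be optimized separately, as in the classical case. The single--user version of this bound is due to Cheng and Liu \cite{CL}, who obtain a smaller constant.

\subsection{A Qubit Example}

The inequality $E_{\rm w}\ge E_2$ in (\ref{weak}) says that finding the cloud is no harder than decoding an ordinary random code of the same total rate. It holds for every classical channel. It fails for quantum outputs.

\head{Theorem 6.} There are a channel $W_2$ with three inputs and a qubit output, a distribution $P_{UX}$, and $\delta>0$, such that for the fixed composition ensemble and all $M_y,M_z\ge2$,
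\begin{equation}
\label{gap}
\Pw\ge M_y^{-1}\exp\big\{-n[F(1,P_X,W_2)-\delta]-o(n)\big\}.
\end{equation}
In particular, $\overline E_{\rm w}(R_y,R_z)<E_2$ whenever $R_y,R_z>0$ and $2R_y+R_z<\delta$.

\medskip
With $M_y=1$, the exponent is $E_{\rm r}(R_z,P_X,W_2)\ge F(1,P_X,W_2)-R_z$. For $0<R_z<\delta$, it therefore drops as soon as $M_y=2$.

\section{Simultaneous Decoding for the Strong User}

In this section we prove Theorem 3.

\subsection{Analysis for a Fixed Code}

Fix an orthonormal eigenbasis for every state that can occur. Given a code with states $W_1,\dots,W_M$, list the eigenvectors $v_k$ of all $M$ states that have eigenvalues $a_k>0$. In this section, subscripts of $W$ are message indices, and each index $k$ belongs to one message. Let $V$ be the matrix with columns $\sqrt{a_k}\,v_k$, and define
\begin{equation}
\Gamma=V^*V,\qquad\Lambda={\rm diag}(a_k),\qquad\|A\|_\Lambda^2=\sum_{k,l}\frac{|A_{kl}|^2}{a_k+a_l}.
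\end{equation}
Deleting from $\Gamma$ the entries that join different messages leaves $\Lambda$.

\head{Lemma 1.} If $\Gamma-\Lambda=A+B$, then the decoder (\ref{decoder}) satisfies
\begin{equation}
\sum_m\Tr[W_m(1-\Pi_m)]\le2\|A\|_\Lambda^2+2\|B\|_1.
\end{equation}

\noindent\textbf{Proof.} Let $O=(V\Lambda V^*)^{-1/2}V\Lambda^{1/2}$ be the polar factor of $V\Lambda^{1/2}$, and let $I_m$ project onto the coordinates of message $m$. Then $\Pi_m=OI_mO^*$ and $W_m=VI_mV^*$. Using $|t|^2\ge2\sqrt a\,{\rm Re}\,t-a$, we get
\[
\sum_m\Tr[W_m\Pi_m]=\sum_m\|I_mO^*VI_m\|_2^2\ge\sum_k|(O^*V)_{kk}|^2\ge2\Tr(\Lambda^{1/2}\Gamma\Lambda^{1/2})^{1/2}-\Tr\Lambda.
\]
Let $\Xi=\Lambda^{-1/2}(\Lambda^{1/2}\Gamma\Lambda^{1/2})^{1/2}\Lambda^{-1/2}\ge0$, so that $\Gamma=\Xi\Lambda\Xi$. Since $\Tr\Gamma=\Tr\Lambda=\sum_m\Tr W_m$, the sum of the error probabilities is at most
\[
\epsilon=\Tr\Gamma+\Tr\Lambda-2\Tr[\Lambda\Xi]=\Tr[\Lambda(\Xi-1)^2].
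\]
Now put $\Phi=(\Xi-1)(\Xi+1)^{-1}$. This operator satisfies
\[
\|\Phi\|_\infty\le1,\qquad\sum_{k,l}(a_k+a_l)|\Phi_{kl}|^2=2\Tr[\Lambda\Phi^2]\le2\epsilon,
\]
and $\Tr[\Phi(\Gamma-\Lambda)]=\Tr[\Lambda\Phi(\Xi^2-1)]=\epsilon$. By the Cauchy--Schwarz inequality,
\[
\epsilon=\Tr[\Phi A]+\Tr[\Phi B]\le\sqrt{2\epsilon}\,\|A\|_\Lambda+\|B\|_1\le\frac\epsilon2+\|A\|_\Lambda^2+\|B\|_1.\qquad\Box
\]

The choice $B=0$ gives a sum of pairwise terms, of the kind obtained in \cite{LI16}. The term $B$ plays the role of truncating the union bound at one.

\subsection{The Direct Part}

\head{Lemma 2.} Let $W_1,\dots,W_M$ be identically distributed random states, with finitely many values and with profile $\Omega$. Suppose that the messages are the vertices of an $N$--regular graph, and that the states of any two adjacent messages are independent. Then $\Gamma=A+B$, where $B\ge0$ and
\begin{equation}
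\E\Tr B\le MJ(N,\Omega),\qquad\E\|A'\|_\Lambda^2\le2MJ(N,\Omega).
\end{equation}
Here $A'$ retains only the entries of $A$ that join adjacent messages.

\smallskip\noindent\textbf{Proof.} Let $T(\gamma)=(1+N\Omega_\gamma)^{-1}$. This family is non--decreasing, and $1-T(\gamma)=g(N\Omega_\gamma)$. Define
\begin{equation}
A_{kl}=\sqrt{a_ka_l}\,\langle v_k|T(\max\{a_k,a_l\})|v_l\rangle,\qquad B=\Gamma-A.
\end{equation}
Let $\gamma_1<\dots<\gamma_L$ be all the positive eigenvalues that can occur. Write $T_r=T(\gamma_r)$ and $T_{L+1}=1$. Let $V_r$ be obtained from $V$ by setting to zero the columns with $a_k>\gamma_r$. Then
\[
B=\sum_{r=1}^LV_r^*(T_{r+1}-T_r)V_r\ge0.
\]
Moreover,
\[
\Tr B=\sum_ka_k\langle v_k|1-T(a_k)|v_k\rangle\le\sum_k\int_0^{a_k}\langle v_k|1-T(\gamma)|v_k\rangle\,{\rm d}\gamma,
\]
and the expectation of the right--hand side is $MJ(N,\Omega)$.

Write $k\sim l$ if $k$ and $l$ belong to adjacent messages. Since $a_ka_l/(a_k+a_l)\le\min\{a_k,a_l\}$,
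\begin{equation}
\label{Abound}
\|A'\|_\Lambda^2\le2\sum_ka_k\Big\langle v_k\Big|\sum_{l\sim k:\ a_l\ge a_k}T(a_l)|v_l\rangle\langle v_l|T(a_l)\Big|v_k\Big\rangle.
\end{equation}
Condition on the state to which $k$ belongs. The spectral projectors of its $N$ neighbors for the eigenvalue $\gamma_r$ have total expectation $\Delta_r=T_r^{-1}-T_{r+1}^{-1}$. So the inner sum in (\ref{Abound}) has conditional expectation $\sum_{r:\gamma_r\ge a_k}T_r\Delta_rT_r$. Applying the resolvent identity twice gives
\[
T_{r+1}-T_r=T_r\Delta_rT_r+T_r\Delta_rT_{r+1}\Delta_rT_r\ge T_r\Delta_rT_r.
\]
The conditional expectation is therefore at most the telescoping sum $1-T(a_k)$. Hence $\E\|A'\|_\Lambda^2\le2\E\Tr B$. $\Box$

\medskip
Consider now the $M=M_yM_z$ states of the strong user. Let $\calP_z$ delete the entries that join different clouds, and let $\calP$ delete the entries that join different messages. Both maps preserve positivity and the trace, and
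\[
\Gamma-\Lambda=(\Gamma-\calP_z\Gamma)+(\calP_z\Gamma-\calP\Gamma).
\]
We use Lemma 2 twice. First, apply it to the whole code, calling two messages adjacent if they lie in different clouds. This gives $\Gamma=A_1+B_1$. Second, apply it to each cloud, conditioned on its center, with the complete graph. The direct sum over the clouds gives $\calP_z\Gamma=A_2+B_2$. Then $\Gamma-\Lambda=A+B$, with
\[
A=(A_1-\calP_zA_1)+(A_2-\calP A_2),\qquad B=(B_1-\calP_zB_1)+(B_2-\calP B_2).
\]
The two parts of $A$ are $A_1'$ and $A_2'$, and they occupy disjoint entries. Also, $\|B\|_1\le2\Tr B_1+2\Tr B_2$. Thus each of $\E\|A\|_\Lambda^2$ and $\E\|B\|_1$ is at most $2M(J_{\rm out}+J_{\rm in})$. Lemma 1 yields the upper bound in (\ref{oneshotS}).

The case $M_z=1$ shows that $M$ i.i.d.\ states with profile $\Omega$ can be discriminated with average error probability at most $8J(M-1,\Omega)$. The cloud states are i.i.d., so this gives the upper bound in (\ref{oneshotW}).

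\subsection{A Converse--Like Result}

As in \cite{AM}, the converse is with respect to the decoder, for the given ensemble.

\head{Lemma 3.} Let $A_1,\dots,A_K$ be i.i.d.\ random operators with $0\le A_i\le1$ and mean $\bar A$. For any measurement $\{\Pi_i\}$, which may depend on them,
\begin{equation}
2\,\E\sum_i\Tr[A_i(1-\Pi_i)]\ge K\Tr\Big[\bar A\,g\Big(\frac{K-1}2\bar A\Big)\Big].
\end{equation}

\noindent\textbf{Proof.} Let $C_i=\sum_{l\ne i}A_l$. For $C\ge0$ and Hermitian $\Pi$,
\[
(1-\Pi)^2+\Pi C\Pi-g(C)=\big(\Pi-(1+C)^{-1}\big)(1+C)\big(\Pi-(1+C)^{-1}\big)\ge0.
\]
Since $0\le\Pi_i\le1$ and $0\le A_i\le1$, it follows that
\[
\Tr[A_i(1-\Pi_i)]+\Tr[C_i\Pi_i]\ge\Tr\big[A_i\big((1-\Pi_i)^2+\Pi_iC_i\Pi_i\big)\big]\ge\Tr[A_i\,g(C_i)].
\]
Also, $\sum_i\Tr[C_i\Pi_i]\le\sum_l\Tr[A_l(1-\Pi_l)]$. As $A_i$ and $C_i$ are independent, it remains to show that
\begin{equation}
\label{resolvent}
\E(1+C_i)^{-1}\le\Big(1+\frac{K-1}2\bar A\Big)^{-1}.
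\end{equation}
Let $G\ge1$ be fixed. Then $\tilde A=G^{-1/2}A_lG^{-1/2}$ lies between $0$ and $1$, so
\[
\E(1+\tilde A)^{-1}\le1-\tfrac12\E\tilde A\le\big(1+\tfrac12\E\tilde A\big)^{-1}.
\]
That is, $\E(G+A_l)^{-1}\le(G+\bar A/2)^{-1}$. Replacing the summands of $C_i$ by $\bar A/2$ one at a time, each time conditioning on the others, proves (\ref{resolvent}). $\Box$

\medskip
Codewords in a competing cloud are dependent, so Lemma 3 does not apply to them directly. The next lemma charges this dependence to the error probability within a cloud.

\head{Lemma 4.} Let $\{W_{ij}\}$ consist of $K$ i.i.d.\ blocks of $L$ states, with arbitrary dependence inside a block, and let $\Omega_\gamma=\frac1L\sum_j\E\{W_{1j}\ge\gamma\}$. Let $P_{\rm bl}$ be the average error probability of optimally decoding $i$. Let $P_{\rm in}$ be that of optimally decoding $j$ when $i$ is known. Then
\begin{equation}
\label{block}
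J\big((K-1)L,\Omega\big)\le8(P_{\rm bl}+P_{\rm in}).
\end{equation}
If $L=1$, then $J(K-1,\Omega)\le4P_{\rm bl}$.

\smallskip\noindent\textbf{Proof.} Let $\{\Pi_i\}$ and $\{\Pi_{j|i}\}_j$ be optimal measurements. For a fixed $\gamma$, put $\Theta_{ij}=\{W_{ij}\ge\gamma\}$, $S_i=\sum_j\Theta_{ij}$, and
\[
e_{\rm bl}(\gamma)=\E\sum_i\Tr[S_i(1-\Pi_i)],\qquad e_{\rm in}(\gamma)=\E\sum_{i,j}\Tr[\Theta_{ij}(1-\Pi_{j|i})].
\]
Since $W=\int_0^\infty\{W\ge\gamma\}{\rm d}\gamma$, these functions integrate to $KLP_{\rm bl}$ and $KLP_{\rm in}$. For $L=1$, the claim follows from Lemma 3 with $A_i=S_i$, because $g(t/2)\ge g(t)/2$.

In general, take $A_i=\min\{S_i/2,1\}$, in the sense of functional calculus, and let $\varphi(t)=t\,g((K-1)t/4)$. Since $S_i\ge2A_i$, Lemma 3 gives
\begin{equation}
\label{b1}
K\Tr\varphi(2\bar A)\le2e_{\rm bl}(\gamma).
\end{equation}
Next, let $\Sigma=\{S_i\ge2\}$. Writing $\Sigma\Theta_{ij}=\Sigma\Pi_{j|i}\Theta_{ij}+\Sigma(1-\Pi_{j|i})\Theta_{ij}$, we get
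\[
\Tr[\Sigma\Theta_{ij}]=\|\Sigma\Theta_{ij}\|_2^2\le2\Tr[\Sigma\Pi_{j|i}]+2\Tr[\Theta_{ij}(1-\Pi_{j|i})].
\]
Summing over $j$ gives $\Tr[S_i-2]_+\le2\sum_j\Tr[\Theta_{ij}(1-\Pi_{j|i})]$. As $S_i-2A_i=[S_i-2]_+$, we have $L\Omega_\gamma\ge2\bar A$ and
\begin{equation}
\label{b2}
K\Tr(L\Omega_\gamma-2\bar A)\le2e_{\rm in}(\gamma).
\end{equation}
The ordered eigenvalues of $L\Omega_\gamma$ dominate those of $2\bar A$, and $0\le\varphi'\le1$. Hence $\Tr\varphi(L\Omega_\gamma)\le\Tr\varphi(2\bar A)+\Tr(L\Omega_\gamma-2\bar A)$. Combining this with (\ref{b1}), (\ref{b2}) and $g(t/4)\ge g(t)/4$,
\[
\frac{KL}4\Tr\big[\Omega_\gamma\,g((K-1)L\Omega_\gamma)\big]\le K\Tr\varphi(L\Omega_\gamma)\le2e_{\rm bl}(\gamma)+2e_{\rm in}(\gamma).
\]
Integration over $\gamma$ gives (\ref{block}). $\Box$

\medskip
Take the clouds as blocks. Both $P_{\rm bl}$ and $P_{\rm in}$ are at most $\Ps$, so $J_{\rm out}\le16\Ps$. The case $L=1$, applied to one cloud given its center, yields $J_{\rm in}\le4P_{\rm in}\le4\Ps$. Applied to the cloud states, it yields $J_{\rm w}\le4\Pw$. This completes the proof of Theorem 3.

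\section{Gallager--Style Bounds and the Exponent of the Strong User}

\subsection{Proof of Theorem 5}

\head{Lemma 5.} Let $W$ be a random state with profile $\Omega$, whose positive eigenvalues are all at least $2^{-L}$ for an integer $L\ge1$. For every $\rho>0$,
\begin{equation}
\label{moments}
\int_0^\infty\Tr\Omega_\gamma^{1+\rho}{\rm d}\gamma\le\Tr(\E W^\alpha)^{1+\rho}\le4L^\rho\int_0^\infty\Tr\Omega_\gamma^{1+\rho}{\rm d}\gamma.
\end{equation}

\noindent\textbf{Proof.} Let $G_\gamma=\int_0^\gamma\alpha t^{\alpha-1}\Omega_t\,{\rm d}t$. Then $G_\infty=\E W^\alpha$ and $G_\gamma\ge\gamma^\alpha\Omega_\gamma$. Consequently, $\Tr[G_\gamma^\rho\Omega_\gamma]\ge\gamma^{\alpha\rho}\Tr\Omega_\gamma^{1+\rho}$. For $\rho\le1$ this follows from operator monotonicity, and for $\rho>1$ from Jensen's inequality in an eigenbasis of $\Omega_\gamma$. Therefore
\[
\frac{\rm d}{{\rm d}\gamma}\Tr G_\gamma^{1+\rho}=\gamma^{\alpha-1}\Tr[G_\gamma^\rho\Omega_\gamma]\ge\Tr\Omega_\gamma^{1+\rho},
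\]
which proves the first inequality.

For the second, note that $\E W^\alpha\le\sum_{l=1}^L2^{(1-l)\alpha}\Omega_{2^{-l}}$. By the triangle inequality for $\|\cdot\|_{1+\rho}$ and H\"older's inequality,
\[
\Tr(\E W^\alpha)^{1+\rho}\le L^\rho\sum_{l=1}^L2^{1-l}\Tr\Omega_{2^{-l}}^{1+\rho}.
\]
The $l$th summand is at most four times the integral of $\Tr\Omega_\gamma^{1+\rho}$ over $[2^{-l-1},2^{-l}]$. $\Box$

\medskip
Since $g(t)\le t^\rho$ for $0\le\rho\le1$, we obtain
\begin{equation}
\label{gallager}
J(N,\Omega)\le N^\rho\,\Tr(\E W^\alpha)^{1+\rho}.
\end{equation}
Theorem 5 follows by applying (\ref{gallager}) to each term of (\ref{oneshotS}), as the traces factor over the $n$ letters.

\subsection{From Moments to Exact Exponents}

\head{Lemma 6.} For each $n$, let $W$ be a random state on $(\mathbb C^d)^{\otimes n}$, with conditional profile $\Omega^{\bU}$ given a possibly constant random variable $\bU$. Assume that its positive eigenvalues are at least $e^{-cn}$ for a constant $c$. Assume also that for every $\rho>0$,
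\begin{equation}
\label{limit}
\E\Tr\big(\E[W^\alpha|\bU]\big)^{1+\rho}\doteq e^{-nf(\rho)},
\end{equation}
with $f$ differentiable on $(0,\infty)$, and set $f(0)=0$. If $N\doteq e^{nR}$, then
\begin{equation}
\E\,J(N,\Omega^{\bU})\doteq\exp\Big\{-n\max_{0\le\rho\le1}[f(\rho)-\rho R]\Big\}.
\end{equation}

\noindent\textbf{Proof.} The upper bound is (\ref{gallager}). For the lower bound, define a random variable $\omega\in(0,1]$ by
\[
\E\,h(\omega)=\E\int_0^\infty\Tr\big[\Omega^{\bU}_\gamma\,h(\Omega^{\bU}_\gamma)\big]{\rm d}\gamma\qquad\mbox{for all bounded }h.
\]
The total mass is $\E\Tr W=1$. We have $\E J=\E\,g(N\omega)$, and Lemma 5 gives $\E\,\omega^\rho\doteq e^{-nf(\rho)}$. Hence $f$ is concave and non--decreasing. Since $\Tr W^\alpha\ge1$, the left side of (\ref{limit}) is at least $d^{-n\rho}$. So $0\le f(\rho)\le\rho\log d$.

Fix $\rho\in(0,1]$, and tilt the distribution of $\omega$ by $\omega^\rho$. By the Chernoff bound and the differentiability of $f$, the variable $-\frac1n\log\omega$ tends to $f'(\rho)$ in probability under the tilted distribution. Undoing the tilt,
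\[
\limsup_{n\to\infty}-\frac1n\log\E\,g(N\omega)\le f(\rho)-\rho f'(\rho)+[f'(\rho)-R]_+.
\]
Let $\rho^*$ maximize $f(\rho)-\rho R$ over $[0,1]$. If $0<\rho^*<1$ then $f'(\rho^*)=R$, and if $\rho^*=1$ then $f'(1)\ge R$. In both cases, take $\rho=\rho^*$. If $\rho^*=0$, then $0\le f'\le R$, and we let $\rho\downarrow0$. $\Box$

\medskip
For fixed composition codes we verify (\ref{limit}) by a standard use of Schur--Weyl duality; see \cite{HAY09} for the dimension estimates.

\head{Lemma 7.} Let $A\ge0$ act on $(\mathbb C^d)^{\otimes n}$ and commute with the permutations of the factors. For each $\rho>0$, up to a factor that is polynomial in $n$,
\begin{equation}
\|A\|_{1+\rho}\quad\mbox{equals}\quad\max_\tau\Tr\big[A(\tau^\theta)^{\otimes n}\big].
\end{equation}

\noindent\textbf{Proof.} The maximum is at most the norm, by H\"older's inequality. For the other direction, write $A=\bigoplus_\lambda A_\lambda\otimes1_{d_\lambda}$. There are polynomially many Young diagrams $\lambda$, each $A_\lambda$ acts on a space of polynomial dimension $m_\lambda$, and $d_\lambda$ equals $e^{nH(\lambda/n)}$ up to a polynomial factor. We have
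\[
\|A\|_{1+\rho}\le\sum_\lambda d_\lambda^{1-\theta}\Tr A_\lambda.
\]
Fix $\lambda$, and let $\tau$ have spectrum $\lambda/n$ and a Haar--distributed eigenbasis. The average of $(\tau^\theta)^{\otimes n}$ is a non--negative scalar on every block. On block $\lambda$, this scalar is the character of $\tau^\theta$ divided by $m_\lambda$. The highest weight alone contributes $e^{-n\theta H(\lambda/n)}$ to the character. So the maximum is at least $d_\lambda^{1-\theta}\Tr A_\lambda$, up to a polynomial factor. $\Box$

\subsection{Proof of Theorem 1}

By Theorem 3, it suffices to apply Lemma 6 to $J_{\rm out}$ with $f=F(\cdot,P_X,W_1)$, and to $J_{\rm in}$ with $f=F_{\rm in}(\cdot,W_1)$. The eigenvalue condition holds for the product states $W_1(\bx)$.

For the i.i.d.\ ensemble, (\ref{limit}) is an equality. The functions are smooth, because the support of $\sum_xP(x)W_1(x)^\alpha$ does not depend on $\rho$.

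For the fixed composition ensemble, $\bX$ is uniform over the class of a type $P_n\to P_X$. The operator $A=\E W_1(\bX)^\alpha$ is permutation invariant, and
\[
\Tr\big[A(\tau^\theta)^{\otimes n}\big]=\prod_x\big(\Tr[W_1(x)^\alpha\tau^\theta]\big)^{nP_n(x)}.
\]
Each trace on the right is at most one, and $P_n(x)/P_X(x)\to1$ on the support. So Lemma 7 gives (\ref{limit}) with the function (\ref{Fcc}). Given $\bU=\bu$, the conditional mean is a tensor product of operators of the same form, one for each letter $u$. This gives $F_{\rm in}$.

It remains to check that (\ref{Fcc}) is differentiable. In the variable $Y=\tau^\theta$, we maximize the concave function $\sum_xP(x)\log\Tr[W(x)^\alpha Y]$. It increases strictly when $Y$ is scaled up, so we may maximize over $\{Y\ge0:\|Y\|_{1/\theta}\le1\}$. The norm is strictly convex, so the midpoint of two distinct maximizers could be scaled up. Hence the maximizer is unique. Near it, the objective in (\ref{Fcc}) and its derivative in $\rho$ are jointly continuous in $(\rho,\tau)$. Differentiability follows from Danskin's theorem. $\Box$

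\section{Bin Index Decoding for the Weak User}

\subsection{Commuting Clouds}

We prove Theorem 2(a) by applying (\ref{oneshotW}) and Lemma 6 to the cloud state $\bar W$. Given the center $\bu$, this state is diagonal in the basis $\bigotimes_te_{u_t,z_t}$, with eigenvalues
\[
\bar w(\bz)=\frac1{M_y}\sum_QN_Q\,e^{n\E_Q\log w(Z|U,X)}.
\]
Here, as in \cite{AM}, $N_Q$ counts the codewords of the cloud whose joint type with $(\bu,\bz)$ is $Q$. In particular, the eigenvalue condition of Lemma 6 holds.

Write $I_Q=I_Q(X;Z|U)$. The count $N_Q$ is binomial, with mean $m\doteq e^{n(R_y-I_Q)}$. We have
\[
m(1+m)^{-\theta}\le\E N_Q^\alpha\le\min\{m,m^\alpha\},
\]
where the lower bound follows from H\"older's inequality and $\E N_Q^2\le m(1+m)$. There are polynomially many types, so
\[
\E\,\bar w(\bz)^\alpha\doteq\max_Q\exp\big\{n\big(\alpha\E_Q\log w-\alpha I_Q-\theta[I_Q-R_y]_+\big)\big\},
\]
where $Q$ is consistent with $(\bu,\bz)$ and with the composition of the code. Multiply by $\prod_t\langle e_{u_t,z_t}|Y|e_{u_t,z_t}\rangle$, where $Y=\tau^\theta$, and sum over $\bz$ by types. Uniformly in $\tau$, this gives
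\[
\Tr\big[(\E\bar W^\alpha)Y^{\otimes n}\big]\doteq\exp\Big\{-n\min_Q\psi(Q,Y)\Big\},
\]
where the minimum is over joint types with the prescribed $UX$--marginal, and
\begin{equation}
\label{psi}
\psi(Q,Y)=\E_Q\log\frac{Q(Z|U)}{\langle e_{U,Z}|Y|e_{U,Z}\rangle}+\alpha\big(I_Q-\E_Q\log w\big)+\theta[I_Q-R_y]_+.
\end{equation}
The product $(1+\rho)\psi$ is the objective in (\ref{Fw}). It is lower semicontinuous, and a minimizing $Q$ can be approximated by types with the same support. Since $\E\bar W^\alpha$ is permutation invariant, Lemma 7 gives (\ref{limit}) with $f=F_{\rm w}$.

We turn to differentiability, restricting $Q$ to the compact set on which it vanishes wherever $w$ does. The function (\ref{psi}) is jointly convex in $(Q_{Z|UX},Y)$, and it decreases strictly when $Y$ is scaled up. As in Subsection 5.3, the optimal $Y$ is unique. Given $Y$, the objective in (\ref{Fw}) is strictly convex in $Q$, so the optimal pair is unique. Now normalize $Y$ by $\Tr Y=1$ instead, which adds $\log\|Y\|_{1/\theta}$ to (\ref{psi}). The domain and the first term of (\ref{psi}) no longer depend on $\rho$. The remaining terms and their derivatives in $\rho$ are jointly continuous. By compactness and lower semicontinuity, the unique minimizer is continuous in $\rho$. Evaluating the objective at the minimizers for two nearby values of $\rho$ then shows that $F_{\rm w}$ is differentiable. This proves the formula in (\ref{weak}).

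Finally, commuting states satisfy $\bar W^\alpha\le M_y^{-\alpha}\sum_jW_2(\bX_j)^\alpha$. Hence
\[
\Tr(\E\bar W^\alpha)^{1+\rho}\le M_y^\rho\,\Tr\big(\E W_2(\bX)^\alpha\big)^{1+\rho},
\]
and (\ref{gallager}) gives $E_{\rm w}\ge E_2$. $\Box$

\subsection{General States}

We prove parts (b) and (c) of Theorem 2. The weak user may decode both messages, so Theorem 1 gives $\underline E_{\rm w}\ge\min\{E_1,E_2\}$.

Let $\sigma(\bu)=\bigotimes_t\sigma(u_t)$. In both ensembles, the conditional distribution of $\bX$ given $\bu$ is at most $e^{o(n)}$ times the product distribution. By operator concavity and monotonicity,
\[
\E[\bar W^\alpha|\bu]\le\big(\E[\bar W|\bu]\big)^\alpha\le e^{o(n)}\sigma(\bu)^\alpha.
\]
Together with (\ref{oneshotW}), (\ref{gallager}), and Subsection 5.3 applied to the channel $\sigma$, this gives $\underline E_{\rm w}\ge E_3$.

Next, apply (\ref{block}) to the weak user's channel, with $J_{\rm in}$ and $J_{\rm out}$ now computed for $W_2$. Here $P_{\rm bl}=\Pw$, and $P_{\rm in}\le8J_{\rm in}$ by Subsection 4.2. Therefore
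\[
\Pw\ge\tfrac18J_{\rm out}-8J_{\rm in}.
\]
The two terms have exponents $E_2$ and $E_1$. If $E_2<E_1$, then $\overline E_{\rm w}\le E_2$, which completes part (b).

For part (c), we use the soft covering bound of Cheng and Gao \cite{CG}. If $W^{(1)},\dots,W^{(M)}$ are i.i.d.\ states with mean $\sigma$, then for $1<\beta<2$,
\[
\E\Big\|\frac1M\sum_jW^{(j)}-\sigma\Big\|_1\le2M^{\frac{1-\beta}\beta}\Big[\E\Tr\big(\sigma^{\frac{1-\beta}{2\beta}}W^{(1)}\sigma^{\frac{1-\beta}{2\beta}}\big)^\beta\Big]^{1/\beta}.
\]
Apply this given the center, and average over the center using Jensen's inequality. We find that $\E\|\bar W_i-\sigma(\bU_i)\|_1$ decays with exponent at least $E_{\rm cov}(R_y)$. The optimal error probability for the states $\{\sigma(\bU_i)\}$ has average $\doteq e^{-nE_3}$, by Theorem 3 and Lemma 6. That average is at most $\Pw+\E\|\bar W_1-\sigma(\bU_1)\|_1$. So $E_3<E_{\rm cov}(R_y)$ implies $\overline E_{\rm w}\le E_3$. $\Box$

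\subsection{Proof of Theorem 6}

Following \cite{MSW}, we use the matrix geometric mean. For positive definite $A$ and $B$, the mean $A\#B$ is the positive solution of $GA^{-1}G=B$. It satisfies $A+B\ge2A\#B$ \cite{BHATIA}, and by its definition it factors over tensor products.

Let ${\cal X}=\{+,-,\circ\}$. With probability $\eta$, let $U=0$ and let $X$ be uniform on $\{+,-\}$. Otherwise, let $U=1$ and $X=\circ$. In the basis $|0\rangle,|1\rangle$, put
\[
W_2(\pm)=\begin{pmatrix}p&\pm b\\ \pm b&q\end{pmatrix},\qquad W_2(\circ)=|1\rangle\langle1|,\qquad p=0.99,\quad q=0.01,\quad b^2=pq-q^2.
\]
Both $W_2(+)$ and $W_2(-)$ have determinant $q^2$. Direct multiplication shows that
\[
W_2(\pm)^{1/2}=\frac{W_2(\pm)+q}{\sqrt{1+2q}},\qquad G=W_2(+)\#W_2(-)=\sqrt{q/p}\ {\rm diag}(p,q).
\]
Hence
\[
\kappa=\langle1|W_2(\pm)^{1/2}|1\rangle=\frac{2q}{\sqrt{1+2q}}<0.02,\qquad\kappa'=\langle1|G^{1/2}|1\rangle=(q^3/p)^{1/4}>0.03.
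\]

We first evaluate (\ref{Fcc}) at $\rho=1$. Every logarithm there is non--positive, and the choice $\tau=|1\rangle\langle1|$ gives the sum the value $\eta\log\kappa$. So the maximizer satisfies $(1-\eta)\log\langle1|\tau^{1/2}|1\rangle\ge\eta\log\kappa$, and it tends to $|1\rangle\langle1|$ as $\eta\to0$. It follows that
\begin{equation}
\label{F1}
F(1,P_X,W_2)=-2\eta\log\kappa+o(\eta).
\end{equation}

Next, the average error probability of a code is the average, over pairs of messages, of the mean of their two error probabilities. So $\Pw$ is at least the expected optimal error probability for two independent clouds. Keeping two codewords in each, and using the geometric mean at the positions where $u_t=0$, we get
\[
\bar W_1\ge\frac2{M_y}\bigotimes_tA_t,\qquad\bar W_2\ge\frac2{M_y}\bigotimes_tA_t'.
\]
Here $A_t=G$ if the two codewords differ at position $t$, and otherwise $A_t$ is their common state. The empirical distribution of $\{(A_t,A_t')\}$ converges in probability to that of an i.i.d.\ pair $(A,A')$. The variable $A$ equals $W_2(\circ)$, $W_2(+)$, $W_2(-)$ and $G$ with probabilities $1-\eta$, $\eta/4$, $\eta/4$ and $\eta/2$.

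By \cite{NS}, positive operators $C$ and $C'$, with eigenpairs $(a,v)$ and $(a',v')$, satisfy
\[
\Tr[C(1-\Pi)]+\Tr[C'\Pi]\ge\frac12\sum\min\{a,a'\}|\langle v|v'\rangle|^2\qquad\mbox{for all }0\le\Pi\le1.
\]
The sum equals $\Tr[\sqrt C\sqrt{C'}]$ times the mean of $e^{-|\log(a/a')|/2}$ under the distribution proportional to $\sqrt{aa'}\,|\langle v|v'\rangle|^2$. For $C=\bigotimes_tA_t$ and $C'=\bigotimes_tA_t'$, the variable $\log(a/a')$ is a sum of $n$ independent bounded terms. The mean of each term changes sign when $A_t$ and $A_t'$ are interchanged. Since the limiting empirical distribution is symmetric, this variable is $o(n)$ with probability tending to one. Therefore $\Pw\ge M_y^{-1}e^{-nE^*-o(n)}$, where
\[
E^*=-\E\log\Tr\big[\sqrt A\sqrt{A'}\big]=-\eta\log(\kappa\kappa')+O(\eta^2).
\]
By (\ref{F1}), the difference $\delta=F(1,P_X,W_2)-E^*$ equals $\eta\log(\kappa'/\kappa)+o(\eta)$, which is positive for small $\eta$. This proves (\ref{gap}). The last claim of the theorem follows from $E_2\ge F(1,P_X,W_2)-R_y-R_z$. $\Box$

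\section*{Appendix}
\subsection*{Proof of Theorem 4}

Let $M=\prod_iM_i$, and let $\calP_i$ delete the entries of $\Gamma$ that join message tuples with $m_i\ne m_i'$. Then
\[
\Gamma-\Lambda=\sum_{S\ne\emptyset}\ \prod_{i\in S}({\rm id}-\calP_i)\prod_{i\notin S}\calP_i\,\Gamma.
\]
For a given $S$, the matrix $\prod_{i\notin S}\calP_i\Gamma$ is the direct sum of the Gram matrices of the sub--codes with fixed messages outside $S$. Apply Lemma 2 to each sub--code, conditioned on its codewords outside $S$. Two tuples are adjacent if they differ in every coordinate of $S$. The direct sum is then split as $A_S+B_S$.

The map $\prod_{i\in S}({\rm id}-\calP_i)$ turns $A_S$ into $A_S'$, and it turns $B_S$ into a matrix of trace norm at most $2^{|S|}\Tr B_S$. The matrices $A_S'$ occupy disjoint entries. Lemma 1 gives
\[
M\bar P_{\rm e}\le\sum_S\big(2\cdot2MJ_S+2\cdot2^{|S|}MJ_S\big),
\]
which is the upper bound in (\ref{mac}).

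For the lower bound, fix $S$ and $i\in S$. Reveal the messages outside $S$ to the decoder. Condition on their codewords and on the codebooks of the senders in $S\setminus\{i\}$. The remaining states form $M_i$ i.i.d.\ blocks, indexed by $m_i$, of size $L=\prod_{l\in S\setminus\{i\}}M_l$. Let $\tilde\Omega$ be their profile, as defined in Lemma 4. That lemma gives
\[
\E\,J\big((M_i-1)L,\tilde\Omega\big)\le16\bar P_{\rm e}.
\]
The mean of $\tilde\Omega$ over the codebooks in $S\setminus\{i\}$ is $\Omega^S$. The functional $J(N,\Omega)$ is increasing in $N$, and it is convex in $\Omega$ because $t\mapsto t\,g(Nt)$ is convex. Hence $J_S\le16\bar P_{\rm e}$.

Finally, (\ref{macexp}) follows by applying Lemma 6 to each $J_S$, as for the i.i.d.\ ensemble in Subsection 5.3. $\Box$

\end{document}
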